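\documentclass[12pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper,centering]{geometry}
\usepackage{amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\sgn}{\operatorname{sign}}
\begin{document}

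\title[Adaptive SGD escapes along flat directions]{Adaptive SGD escapes along flat directions: the long-time effect of second-moment noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Callisti, Romito and Triggiano found that the second-moment estimate of RMSprop and Adam is driven by a Brownian motion of its own. On bounded time intervals this is a small correction. We show that in the long run the fluctuations of the second moment leave these algorithms without an equilibrium. Suppose that the loss is invariant along a linear subspace and that the gradient noise has a density component. Then, apart from an explicit algebraic exception, the iterates are almost surely unbounded, for all $\beta_1\le\beta_2$, all $\epsilon>0$, and all slowly changing learning rates that are not square summable. This covers over-parametrised least squares with label noise, and softmax regression with three or more classes. For least squares with a constant learning rate and $\beta_2$ close to one, the training loss stays bounded, the test error grows at least linearly, and the initialisation is forgotten in total variation. Label noise can be replaced by randomised sample weights when $\epsilon$ is small. In the ballistic regime the escape is a Brownian motion on the scale of $\eta^{-3}$ steps, and its covariance is an explicit linear function of the covariance of the second-moment noise.
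\end{abstract}
\maketitle

\section{Introduction}

The losses used in machine learning often have \emph{flat directions}, along which the parameters can be translated without changing the loss of any sample. In a linear model with more parameters than data, every direction orthogonal to the data is flat. In a softmax layer, adding the same number to all logits has no effect. Stochastic Gradient Descent (SGD) never moves in a flat direction, because every stochastic gradient is orthogonal to it. This conservation law is the reason why SGD selects the interpolator closest to its initialisation, and it is the simplest instance of implicit regularisation.

RMSprop \cite{TH} and Adam \cite{KB} divide each coordinate of the update by the square root of a moving average $v$ of squared gradients. If $v$ were frozen, the conservation law would survive in a tilted form, and the algorithm would select another interpolator. But $v$ fluctuates. Callisti, Romito and Triggiano \cite{CRT} showed that, in the order-2 continuous equations for these methods, $v$ is driven by an additional Brownian motion, independent of the one that drives the parameters. Their theorem concerns bounded time intervals, where the new term changes expectations by an amount of the order of the time step. It leaves open whether this noise affects what the algorithm eventually does.

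We prove that it does. The fluctuations of $v$ turn the conserved quantities of SGD into random walks, so that Adam and RMSprop leave every bounded set. This happens on convex problems, with Gaussian noise, for arbitrarily small learning rates and for $\beta_2$ arbitrarily close to one. It also happens with the schedule $\eta/\sqrt k$ considered in \cite{KB}. The training loss need not show it: on over-parametrised least squares the iterates remain near the set of interpolators, wander along it, and select no interpolator at all.

\subsection{Related work}

Stochastic modified equations were developed in \cite{LTE}, and obtained for adaptive methods at order one in \cite{MLPA} and at order two in \cite{CRT}. Longer horizons are reached by the slow SDEs on a manifold of minimisers, which go back to \cite{Katz,LWA}. For Adam with learning rate $\eta$ they were derived in \cite{LWL} when $1-\beta_2\asymp\eta^2$, and in \cite{ZWLL} when $1-\beta_2\asymp\eta^\alpha$ with $1\le\alpha<2$. The latter work is the closest to ours. For $\alpha=1$ it keeps the joint covariance of the gradient and its square, and it finds a drift due to third moments. These are limits as $\eta\to0$ over $O(\eta^{-2})$ steps. The results of Section~\ref{s:escape} hold for fixed hyper-parameters and infinite time. Section~\ref{s:effective} treats a situation in which nothing moves during $O(\eta^{-2})$ steps, and identifies the next time scale.

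Counterexamples to the convergence of Adam begin with \cite{RKK}, where the problem is chosen after the hyper-parameters. For a fixed problem, \cite{ZLCLS} contrasts divergence for small $\beta_2$ with guarantees for large $\beta_2$. Non-convergence for non-vanishing learning rates is proved in \cite{DGJ}, and a bias caused by asymmetric data in \cite{DDJW}. The over-parametrised case with vanishing steps is studied in \cite{DJK}. The failure described here is compatible with a small loss and a small gradient, and it needs no asymmetry.

That adaptive methods leave the span of the data, and may generalise worse for this reason, was pointed out in \cite{Wilson}. Conservation laws due to symmetries are discussed in \cite{Kunin}. The observation that Adam does not conserve the mean output embedding of a softmax layer is due to \cite{SS}, see also \cite{Kar}, and diverging output logits are a known instability in practice \cite{Wortsman}. A quantity that is not conserved may of course remain bounded, as it does for a frozen preconditioner. Our contribution is to show that it does not, to determine in which directions, and to compute the speed.

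The tools are classical: rank conditions from discrete-time control theory \cite{JS,MT}, splitting of Markov additive processes \cite{NN}, Harris' theorem \cite{HM}, and perturbed test functions \cite{PSV}.

\subsection{Limitations and further developments}

We need some continuous randomness in the gradient. It may come from label noise, from continuous features, or from arbitrarily small random variations of the sample weights. We do not settle the case in which the only randomness is the choice of indices in a finite dataset.

The flat directions must form a linear subspace, so the rescaling symmetries of ReLU networks are not covered. We do not consider weight decay, which removes the flat directions. Theorem~\ref{t:main} includes bias correction and learning rate schedules, whereas the finer results on least squares are proved for constant parameters.

\subsection{Contributions}
The main results are the following.
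\begin{enumerate}
\item For an arbitrary loss, either an explicit algebraic condition makes Adam conserve all flat directions, or the iterates are almost surely unbounded (Theorem~\ref{t:main}).
\item On least squares with label noise, the iterates obey a non-degenerate central limit theorem along the interpolators and forget their initialisation (Theorem~\ref{t:label}).
\item The escape persists when the noise vanishes at the minimisers, provided $\epsilon/\eta$ is small (Theorem~\ref{t:weights}).
\item In the ballistic regime of \cite{CRT} the escape has a Brownian limit with an explicit covariance (Theorem~\ref{t:effective}).
\end{enumerate}

\subsection{A toy model}\label{s:toy}

The following formal computation shows the mechanism. Let $E=\{g\in\R^3:g_1+g_2+g_3=0\}$, let $\Pi_E$ be the orthogonal projection on $E$, and let $g_k=\Pi_E\theta_k+\xi_k$, where the $\xi_k$ are independent standard Gaussian vectors of $E$. The direction $(1,1,1)$ is flat, and SGD conserves the sum $S$ of the coordinates of $\theta$.

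Run RMSprop with $1-\beta_2=\lambda\eta$, and write $P(u)=(\sqrt u+\epsilon)^{-1}$. Each coordinate of $v$ stays near $2/3$. Put $p=P(2/3)$ and $p'=P'(2/3)$. With $\Pi_E\theta=\sqrt\eta\,Y$, $v=2/3+\sqrt\eta\,Z$ and $t=k\eta$, the linearised dynamics is
\[
 dY=-p\,(Y\,dt+\Pi_E\,dW),\qquad dZ=-\lambda Z\,dt+\lambda M^{1/2}\,d\widetilde W .
\]
Here $M$ is the covariance of the squared noise, and $\widetilde W$ is the additional Brownian motion of \cite{CRT}. Since the coordinates of $g_k$ add up to zero, only the fluctuation of the preconditioner contributes to $S$, and
\[
 dS=\eta\,\frac{p'}{p}\,Z\cdot dY .
\]
The processes $Y$ and $Z$ are independent and ergodic, but the area $\int Z\cdot dY$ that they sweep behaves like a random walk. Hence $S$ is of order $\eta\sqrt t=\sqrt{k\eta^3}$, and there is no force to bring it back.

\section{Preliminaries}

The symbol $\odot$ denotes the entrywise product of vectors or matrices. Scalar functions and inequalities act on vectors coordinate by coordinate, while $|\cdot|$ is the Euclidean norm. We write $\Pi_E$ for the orthogonal projection on a subspace $E$, and $P(v)=(\sqrt v+\epsilon)^{-1}$.

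\begin{definition}[Adam and RMSprop]\label{d:adam}
Let $0\le\beta_1\le\beta_2<1$ with $\beta_2>0$. Let $(\eta_k)$ be a bounded positive sequence with $\eta_{k+1}/\eta_k\to1$, and let $(\epsilon_k)$ be a positive sequence with limit $\epsilon>0$. \emph{Adam} is the iteration
\begin{equation}\label{eq:adam}
\begin{cases}
 m_{k+1}=\beta_1m_k+(1-\beta_1)g_k,\\
 v_{k+1}=\beta_2v_k+(1-\beta_2)g_k^{\odot2},\\
 \theta_{k+1}=\theta_k-\eta_k\,m_{k+1}\odot(\sqrt{v_{k+1}}+\epsilon_k)^{-1},
\end{cases}
\end{equation}
in $\R^d$. \emph{RMSprop} is the case $\beta_1=0$. We speak of \emph{constant parameters} if $\eta_k\equiv\eta$ and $\epsilon_k\equiv\epsilon$.
\end{definition}

\begin{remark}
Bias-corrected Adam with learning rates $\alpha_k$ corresponds to $\eta_k=\alpha_k(1-\beta_2^{k+1})^{1/2}/(1-\beta_1^{k+1})$ and $\epsilon_k=\epsilon(1-\beta_2^{k+1})^{1/2}$. As in \cite{KB}, we precondition with $v_{k+1}$, whereas \cite{CRT} uses $v_k$.
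\end{remark}

Let $(E_a)_{a\in A}$ be a finite family of non-zero subspaces of $\R^d$. One may think of $a$ as a mini-batch, and of $E_a$ as the span of its possible gradients. Set
\[
 E=\sum_aE_a,\qquad N=E^\perp .
\]
We discard the coordinates that vanish identically on $E$, since they never move.

\begin{assumption}[Flat directions]\label{a:flat}
Given the past, $g_k$ has law $\mu_{\theta_k}$. The probability kernel $\mu_\theta$ is carried by $\bigcup_aE_a$, satisfies $\mu_{\theta+z}=\mu_\theta$ for $z\in N$, and has a first moment that grows at most polynomially in $\theta$.
\end{assumption}

Call $g\in E_a$ \emph{$a$-admissible at $\theta$} if there are $\delta>0$ and a neighbourhood of $g$ in $E_a$ on which $\mu_{\theta'}$ dominates $\delta$ times the Lebesgue measure of $E_a$, for all $\theta'$ near $\theta$. This is an open condition on $(\theta,g)$.

\begin{assumption}[Density component]\label{a:density}
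For every $\theta$ and every $a$, some $g$ is $a$-admissible at $\theta$.
\end{assumption}

No convexity or coercivity is required. For example, take any $C^1$ loss $f$ that is invariant along $N$ and has a polynomially bounded gradient. Then the Gaussian model $\mu_\theta=\mathcal N(\nabla f(\theta),\Sigma(\theta))$ satisfies both assumptions if $\Sigma$ is continuous, is polynomially bounded and has range $E$.

Call two coordinates $l,l'$ \emph{equivalent} if $g_l^2=g_{l'}^2$ for all $g\in\bigcup_aE_a$. Equivalent coordinates always receive the same preconditioner. Define
\[
\begin{gathered}
 V=\spn\Bigl\{g^{\odot2}:g\in\bigcup\nolimits_aE_a\Bigr\},\\
 F=\spn\{\one_I\odot g:\ g\in E,\ I\text{ an equivalence class}\},\qquad N_0=F\cap N .
\end{gathered}
\]
Then $F=E\oplus N_0$. If no two coordinates are equivalent, $F=\R^d$ and $N_0=N$.

A \emph{state} is a triple $(\theta,m,v)\in\R^d\times E\times V$ with $v\ge0$ and
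\begin{equation}\label{eq:ratio}
 |m_l|\le C_0\sqrt{v_l}\quad\text{for all }l,\qquad C_0=(1-\beta_2)^{-1/2}.
\end{equation}
For RMSprop, $m$ is omitted from the state. The iteration preserves \eqref{eq:ratio}, by the Cauchy--Schwarz inequality and $\beta_1^2/\beta_2+(1-\beta_1)^2\le1$. In particular the increments of $\theta_k$ are bounded. The initial state is deterministic and, unless specified, arbitrary. The usual choice is $m_0=v_0=0$.

Our main example is least squares. Let $(x_i,y_i)_{i\le n}$ be data that admit an interpolator $\theta_*$, and set
\[
 r_i(\theta)=x_i\cdot\theta-y_i,\qquad f(\theta)=\frac1{2n}\sum_ir_i(\theta)^2,\qquad H=\frac1n\sum_ix_ix_i^T .
\]
Let $S_k$ be independent uniform subsets of $\{1,\dots,n\}$ of size $B$, and put
\begin{equation}\label{eq:ls}
 g_k=\frac1B\sum_{i\in S_k}\bigl(w_{k,i}\,r_i(\theta_k)+\zeta_{k,i}\bigr)x_i .
\end{equation}
We consider two kinds of noise, both independent of the batches.
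\begin{itemize}
\item \emph{Label noise.} The weights $w_{k,i}$ equal $1$. The $\zeta_{k,i}$ are iid and centred, with finite variance $\sigma^2$ and a positive continuous density.
\item \emph{Random weights.} The $\zeta_{k,i}$ vanish. The $w_{k,i}$ are iid with mean $1$ and a continuous, compactly supported density. Such multiplicative noise is studied in \cite{Wu}.
\end{itemize}
Here $E_S=\spn\{x_i:i\in S\}$, the space $E$ is the span of the data, and the minimisers form $\theta_*+N$. Assumption~\ref{a:flat} holds in both cases. With label noise every $g\in E_S$ is admissible, so Assumption~\ref{a:density} holds too. If the vectors $(|x_{1l}|,\dots,|x_{nl}|)$, $l\le d$, are distinct, then $F=\R^d$.

\section{Escape along flat directions}\label{s:escape}

The proofs of all results are in Section~\ref{s:appendix}.

\begin{theorem}\label{t:main}
Let Assumptions~\ref{a:flat} and~\ref{a:density} hold, and take any hyper-parameters as in Definition~\ref{d:adam}.
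\begin{enumerate}
\item The component of $\theta_k$ in $F^\perp$ is constant. In particular, if $F=E$, all flat directions are conserved.
\item If $F\ne E$ and $\sum_k\eta_k^2=\infty$, then $\sup_k|\theta_k|=\infty$ almost surely.
\item If $F\ne E$ and $\inf_k\eta_k>0$, then $|\theta_k|\to\infty$ in probability. With constant parameters the algorithm has no stationary distribution.
\end{enumerate}
\end{theorem}

\begin{remark}
The condition $\sum\eta_k^2=\infty$ cannot be weakened in this generality. If $\mu_\theta$ is the standard Gaussian law on $E$ for all $\theta$, the iterates of RMSprop form a martingale with increments $O(\eta_k)$. They converge whenever $\sum\eta_k^2<\infty$.
\end{remark}

The theorem applies without any injected noise when the features are continuous.

\begin{corollary}\label{c:softmax}
Consider softmax regression with $q\ge3$ classes, parameters $\theta\in\R^{q\times p}$ and the cross-entropy loss, trained on fresh batches of $B\ge q-1$ iid samples $(x,y)$. Assume that $\E|x|<\infty$, and that for some $\delta>0$ and each class $c$ one has $\Pb(x\in dx,\,y=c)\ge\delta\,dx$ near the origin. Then $F\ne E$, and the conclusions of Theorem~\ref{t:main} hold.
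\end{corollary}

For two classes, on the contrary, $F=E$ and the mean logit is conserved.

For least squares we can describe the escape, and show that the training loss does not detect it.

\begin{theorem}\label{t:label}
Consider least squares with label noise, constant parameters and $F\ne E$. There is $\beta_*<1$, depending only on the data and on $B$, and equal to $0$ if $B=n$, such that the following holds for all $\beta_2\ge\beta_*$, $\beta_1\le\beta_2$ and $\eta,\epsilon>0$.
\begin{enumerate}
\item The training loss is bounded: $\sup_k\E f(\theta_k)<\infty$.
\item There are $b\in N_0$ and a covariance matrix $\Gamma$ whose range is exactly $N_0$ such that
\[
 \frac{\theta_k-kb}{\sqrt k}\longrightarrow\mathcal N(0,\Gamma)
\]
in law, with convergence of the second moments. If the label noise is symmetric, $b=0$.
\item For two initial states with $\theta_0-\theta_0'\in F$, the total variation distance between the laws of $\theta_k$ and $\theta_k'$ tends to $0$.
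\end{enumerate}
\end{theorem}

\begin{remark}
Let $\mathcal R(\theta)=(\theta-\theta^\circ)\cdot\mathsf S(\theta-\theta^\circ)$ be the excess test risk, where $\mathsf S$ is positive definite. For symmetric noise, (2) gives
\[
 \lim_{k\to\infty}\frac{\E\,\mathcal R(\theta_k)}k=\operatorname{Tr}(\mathsf S\Gamma)>0,
\]
and if $b\ne0$ the growth is quadratic. For SGD with a small constant step, the expected risk on the same problem stays bounded. For generic data $F=\R^d$, and (3) says that the initial weights are erased even in the directions that the data never probe. SGD keeps those components forever.
\end{remark}

Without label noise the stochastic gradients vanish at the minimisers, and SGD with a small constant step converges exponentially fast. Adam with a small $\epsilon$ is repelled by the minimisers, and so keeps its own noise alive. Call the data \emph{generic} if $n<d$, the $x_i$ are linearly independent, and $x_i\cdot\varsigma\ne0$ for all $i$ and all non-zero $\varsigma\in\{-1,0,1\}^d$. Almost every dataset with $n<d$ is generic, and generic data have $F=\R^d\neq E$.

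\begin{theorem}\label{t:weights}
Consider least squares with random weights, generic data and constant parameters. Assume that $r_i(\theta_0)\ne0$ for all $i$.
\begin{enumerate}
\item For every $R$, $\ \Pb\bigl(|\theta_k|\le R\text{ and }f(\theta_j)\not\to0\text{ as }j\to\infty\bigr)\to0$ as $k\to\infty$.
\item There is $c>0$, depending only on the data, $B$, $\beta_1$ and the law of the weights, such that if $\epsilon\le c\eta$ then $\Pb(f(\theta_j)\to0)=0$. In that case $|\theta_k|\to\infty$ in probability.
\item There is $\beta_*<1$, depending only on the data, $B$ and the law of the weights, such that $\sup_k\E f(\theta_k)<\infty$ if $\beta_2\ge\beta_*$.
\end{enumerate}
\end{theorem}

\section{An effective continuous equation on the set of minimisers}\label{s:effective}

We now compute the speed of the escape in the ballistic regime of \cite{CRT}. The noise and $\epsilon$ are fixed, $\eta\to0$, and
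\begin{equation}\label{eq:ballistic}
 1-\beta_2=\lambda_2\eta,\qquad
 \beta_1=0\ \ \text{(RMSprop)}\quad\text{or}\quad1-\beta_1=\lambda_1\eta\ \ \text{(Adam)},
\end{equation}
with $\lambda_1\ge\lambda_2>0$. Set $\omega=\lambda_2$ for RMSprop, and $\omega=\lambda_2+\lambda_2^2/\lambda_1$ for Adam.

Consider least squares with label noise, and let $\xi$ be the stochastic gradient at a minimiser. Put
\[
 \Sigma=\cov(\xi)=\frac{\sigma^2}BH,\qquad u_*=\E\,\xi^{\odot2},\qquad M=\cov(\xi^{\odot2}).
\]
Up to normalisation, $M$ is the covariance of the additional noise of \cite{CRT}. Let $P_*=\diag P(u_*)$ and $P'_*=\diag P'(u_*)$, and let $\Pi$ be the projection on $N$ along $P_*E$. If $v$ were frozen at $u_*$, then $\Pi\theta$ would be conserved.

\begin{theorem}\label{t:effective}
Assume that the label noise is symmetric and has moments of all orders. Take constant parameters satisfying \eqref{eq:ballistic}, and start at a minimiser $\theta_0$ with $m_0=0$ and $v_0=u_*$. As $\eta\to0$, the process $(\theta_{\lfloor t/\eta^3\rfloor})_{t\ge0}$ converges in law, locally uniformly in time, to the solution of
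\[
 d\Theta_t=D^{1/2}\,dW_t,\qquad\Theta_0=\theta_0,
\]
where $W$ is a standard Brownian motion and
\begin{equation}\label{eq:D}
 D=\frac{\lambda_2^2}2\;\Pi P'_*\Bigl[M\odot\bigl((\omega I+HP_*)^{-1}\Sigma\bigr)\Bigr]P'_*\Pi^T .
\end{equation}
The range of $D$ is all of $N$ whenever the vectors $x_i^{\odot2}\odot x_j$ span $\R^d$. This holds for almost every dataset with $n<d\le n^2$.
\end{theorem}

\begin{remark}
The matrix $D$ is linear in $M$. Thus the term that \cite{CRT} needs only for second-order accuracy on bounded intervals accounts for all of the motion on this time scale. The motion is slow, with variance of order $\eta^2(1-\beta_2)$ per step and per direction, but the test error adds up the contributions of $d-n$ directions. In the toy model of Section~\ref{s:toy}, formula \eqref{eq:D} gives the limit of $S$ the variance $\frac23\lambda^2p'^2/(\lambda+p)$ per unit time.
\end{remark}

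\section{Appendix}\label{s:appendix}

Call $\bar x=(\Pi_E\theta,m,v)$ the \emph{reduced state}, and put $z=\Pi_{N_0}\theta$. By Assumption~\ref{a:flat}, the law of $(\bar x_{k+1},z_{k+1}-z_k)$ given the past depends only on $k$ and $\bar x_k$. The elements of $V$ are constant on equivalence classes, and $m_k\in E$. Hence the increments of $\theta_k$ lie in $F$, which proves Theorem~\ref{t:main}(1). Constants $c,C>0$ may change from line to line.

\subsection{A rank computation}

The map from the sequence of gradients to the state does not involve the loss, so we first treat the gradients as free controls. Let $T_g$ be one step of \eqref{eq:adam} with gradient $g$, learning rate $1$ and offset $\epsilon$. Let $\mathsf T=F\times E\times V$, or $F\times V$ for RMSprop. A \emph{word} is a finite sequence $(a_1,\dots,a_L)$ in $A$, and its \emph{controls} are the sequences with $g_j\in E_{a_j}$.

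\begin{lemma}\label{l:rank}
Let $x$ be a state with $v>0$. There is a word such that the derivative of
\[
 \Phi(g_1,\dots,g_L)=T_{g_L}\circ\dots\circ T_{g_1}(x)
\]
is onto $\mathsf T$ on an open dense set of controls.
\end{lemma}

\begin{proof}
Since $v$ stays positive, $\Phi$ is real analytic, and it suffices to find one point where the derivative is onto. The derivative $DT_g$ with respect to the state is triangular with diagonal blocks $I,\beta_1I,\beta_2I$, the middle one being absent for RMSprop. So it is an automorphism of $\mathsf T$.

Choose a word and controls for which the rank of $D\Phi$ is maximal among all words and controls. Let $x_0$ be the endpoint, and let $\ell_0$ be a linear form on $\mathsf T$ that vanishes on the image of $D\Phi$. We show that $\ell_0=0$.

Continue with arbitrary letters $a_1,a_2,\dots$ and controls $g_1,g_2,\dots$, and set
\[
 x_j=T_{g_j}(x_{j-1}),\qquad\ell_j=\ell_{j-1}\circ\bigl(DT_{g_j}(x_{j-1})\bigr)^{-1}.
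\]
By maximality the new controls do not raise the rank. Therefore $\ell_j$ vanishes on the variation of $x_j$ produced by varying $g_j$ in any direction $e\in E_{a_j}$. The $\theta$-component of $\ell_j$ is a vector $c\in F$ that does not depend on $j$. We claim that
\begin{equation}\label{eq:orth}
 c\cdot\bigl(e\odot P(v_j)\bigr)=0\qquad\text{for all }e\in E,\text{ whenever }g_j=0 .
\end{equation}

Suppose $\beta_1>0$. Varying $g_j$ in the direction $e$ has the same effect on $x_j$ as varying $x_{j-1}$ in the direction
\[
 \Bigl(0,\ \tfrac{1-\beta_1}{\beta_1}\,e,\ \tfrac{2(1-\beta_2)}{\beta_2}\,g_j\odot e\Bigr).
\]
So $\ell_{j-1}$, which does not depend on $a_j$ or $g_j$, vanishes on these vectors for all $a_j$ and all $g_j,e\in E_{a_j}$. Taking $g_j=0$ and then $g_j=e$, we see that $\ell_{j-1}$ vanishes on $\{0\}\times E\times V$. This holds for every $j$ and every continuation, hence for $\ell_j$ too. Evaluating $\ell_{j-1}=\ell_j\circ DT_{g_j}$ at $(0,e,0)$ gives \eqref{eq:orth}.

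Suppose $\beta_1=0$. The corresponding variation of $x_{j-1}$ is now
\begin{equation}\label{eq:rmsvar}
 \Bigl(-e\odot P(v_j),\ \tfrac{2(1-\beta_2)}{\beta_2}\,g_j\odot e\Bigr).
\end{equation}
Since $g_j=0$ is allowed for every letter, \eqref{eq:orth} follows again.

Now choose a particular continuation. Use each letter once. For inequivalent $l,l'$, the resulting difference $v_l-v_{l'}$ is a non-zero polynomial in the controls. We can therefore reach a vector $v$ whose values $v_I$ on the classes $I$ are distinct. From then on use zero controls. By \eqref{eq:orth}, for every $e\in E$,
\[
 \sum_I\frac{c\cdot(\one_I\odot e)}{t\sqrt{v_I}+\epsilon}=0\qquad\text{for }t=\beta_2^{j/2},\ j\ge1 .
\]
This rational function of $t$ vanishes identically. Its terms have distinct poles, so all numerators are zero. Thus $c\perp F$, that is, $c=0$.

If $\beta_1>0$, this gives $\ell_0=0$. If $\beta_1=0$, take $j=1$ and $g_1=e$ in \eqref{eq:rmsvar} to see that $\ell_0$ also vanishes on $\{0\}\times V$.
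\end{proof}

\subsection{A random walk inside the iterates}\label{s:walk}

In this subsection $N_0\ne\{0\}$. Fix orthonormal coordinates in $N_0$, and let $\upsilon$ be uniform on the centred cube of side $r$ in $N_0$.

\begin{definition}
A Borel set $K$ of reduced states is \emph{smoothing} if there are $L,k_0$, $\delta\in(0,1)$ and $r>0$ with the following property. For $k\ge k_0$ and $\bar x\in K$, the law of $(\bar x_{k+L},z_{k+L}-z_k)$ given $\bar x_k=\bar x$ dominates $\delta$ times the law of a pair $(\Xi,Z+\eta_k\upsilon)$. Here $\upsilon$ is independent of $(\Xi,Z)$, and the law of $(\Xi,Z)$ may depend measurably on $(k,\bar x)$.
\end{definition}

One can increase $L$, because later steps depend only on $\Xi$. One can decrease $r$ at the price of decreasing $\delta$. Hence finite unions of smoothing sets are smoothing.

\begin{lemma}\label{l:smooth}
Let Assumption~\ref{a:flat} hold. Let $O\subset\R^d$ be open and invariant under translation by $N$, and suppose that $a$-admissible gradients exist at every $\theta\in O$, for every $a$. Suppose also that one of the following holds.
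\begin{itemize}
\item $O=\R^d$. In this case let $J=[0,\sup_k\eta_k]$.
\item The parameters are constant, and from every state with $\theta\in O$ the next iterate lies in $O$ for all $a$ and almost all $g\in E_a$. In this case let $J=\{\eta\}$.
\end{itemize}
Then:
\begin{enumerate}
\item For every reduced state $\bar x$ with $\theta\in O$ and every $\eta\in J$, there are $L$, $\delta>0$ and a ball $\mathsf B\subset\mathsf T$ such that the conditional law of
\begin{equation}\label{eq:triple}
 \bigl(\eta_k^{-1}(\theta_{k+L}-\theta_k),\ m_{k+L},\ v_{k+L}\bigr)
\end{equation}
dominates $\delta$ times the Lebesgue measure on $\mathsf B$, whenever $k$ is large and $(\bar x_k,\eta_k)$ is near $(\bar x,\eta)$.
\item Every compact set of reduced states with $\theta\in O$ is smoothing.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We construct a reference trajectory from $\bar x$ with constant parameters $\eta,\epsilon$. At each step and for each letter, there is a non-empty open set of admissible controls, and almost all of them keep $\theta$ in $O$. First use each letter once, with such controls, chosen so that $v>0$ afterwards. Then append the word given by Lemma~\ref{l:rank} for the state reached. The sequences of admissible controls for this word form a non-empty open set, so one of them makes the derivative onto. Along a trajectory with constant parameters, \eqref{eq:triple} is a function of the controls that does not involve $\eta$. Hence we can select coordinates $g'$ among the appended controls in which \eqref{eq:triple} has an invertible derivative.

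Regard everything else as a parameter: the other controls, $\bar x_k$, $\eta_k$, and the numbers $\eta_{k+j}/\eta_k$ and $\epsilon_{k+j}$ for $j<L$. The vector \eqref{eq:triple} and its derivative in $g'$ are jointly continuous near the reference point. By the inverse function theorem with parameters, a fixed small ball of values of $g'$ is mapped diffeomorphically, with bounded Jacobian, onto a set that contains a fixed ball $\mathsf B$. This holds for all parameters near the reference. By admissibility, the law of $(g_k,\dots,g_{k+L-1})$ dominates a fixed multiple of the Lebesgue measure near the reference controls. Change variables in $g'$ and integrate over the other controls.

(2) The ball $\mathsf B$ contains the product of a cube in $N_0$ and an open set in the remaining coordinates. Given $\bar x_k$, the remaining coordinates determine $\bar x_{k+L}$, while the $N_0$-coordinate is $(z_{k+L}-z_k)/\eta_k$. So (1) gives the required domination near each $(\bar x,\eta)$. Cover $K\times J$ by finitely many such neighbourhoods, and pass to common values of $L,k_0,r,\delta$.
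\end{proof}

Let $K$ be smoothing, and fix a residue class modulo $L$. We realise the process at the times $j\ge k_0$ of this class as follows. Whenever $\bar x_j\in K$, toss an independent coin with success probability $\delta$. On success, generate the next $L$-step transition as $(\Xi,Z+\eta_j\upsilon_j)$, where the $\upsilon_j$ are independent copies of $\upsilon$. On failure, use the normalised remainder of the transition law. Let $\iota_j$ be the indicator of a visit with success at time $j$. The variables $\upsilon_j$ influence neither the reduced states nor the other increments of $z$. Therefore, for each $k$,
\begin{equation}\label{eq:split}
 z_k=\tilde z_k+\sum_{j\le k-L}\iota_j\eta_j\upsilon_j ,
\end{equation}
where the sum runs over the class, and $(\upsilon_j)$ is independent of the collection formed by $\tilde z_k$, $\bar x_k$, the coins and the reduced states at the times of the class.

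Given this collection, the coordinates of the sum in \eqref{eq:split} are independent, symmetric and log-concave, with variance $\frac{r^2}{12}\sum_j\iota_j\eta_j^2$. We shall use that a log-concave density on $\R$ is bounded by the inverse of its standard deviation \cite[Lemma 5.5]{LV}.

\begin{lemma}\label{l:spread}
Let $K$ be smoothing, and let $s_k=\sum_{k_0\le j\le k-L}\eta_j^2\one_K(\bar x_j)$. Then, for all $k$, $R>0$ and $s\ge1$,
\[
 \Pb(|z_k|\le R,\ s_k\ge s)\le C(1+R)s^{-1/2}.
\]
\end{lemma}

\begin{proof}
If $s_k\ge s$, some residue class contributes at least $s/L$ to $s_k$. It suffices to treat one class. Stop the martingale $\sum_j\eta_j^2(\iota_j-\delta\one_K(\bar x_j))$ when the contribution of the class first reaches $s/L$. Its variance is at most $Cs$, since the $\eta_j$ are bounded. By Chebyshev's inequality, the probability that the contribution reaches $s/L$ while $\sum_j\iota_j\eta_j^2<\delta s/(2L)$ is at most $C/s$. If instead $\sum_j\iota_j\eta_j^2\ge\delta s/(2L)$, then by \eqref{eq:split} the conditional probability that $|z_k|\le R$ is at most $CRs^{-1/2}$.
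\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(2) and (3)]
Fix $R,\delta'>0$. If $|\theta_k|\le R$, then $|\theta_{k-j}|\le R+Cj$. Moreover
\[
 \max_l\sqrt{v_{k,l}}\le\max_l\sqrt{v_{0,l}}+\sum_{j=1}^k\beta_2^{(j-1)/2}|g_{k-j}| .
\]
The moment bound in Assumption~\ref{a:flat} shows that $\E[\one_{\{|\theta_k|\le R\}}\max_l\sqrt{v_{k,l}}]$ is bounded in $k$. By \eqref{eq:ratio}, there is a compact set $K$ of reduced states such that $\Pb(|\theta_k|\le R,\ \bar x_k\notin K)\le\delta'$ for all $k$. Lemmas~\ref{l:smooth} and~\ref{l:spread} give
\[
 \Pb(|\theta_k|\le R)\le\delta'+C(1+R)s^{-1/2}+p_k,\qquad p_k=\Pb(\bar x_k\in K,\ s_k<s).
\]
By the definition of $s_k$, the sum $\sum_k\eta_k^2\one_{\{\bar x_k\in K,\,s_k<s\}}$ is at most $s+C$ on every trajectory. Hence $\sum_k\eta_k^2p_k<\infty$.

If $\sum\eta_k^2=\infty$, then $\liminf p_k=0$. Letting $s\to\infty$ and then $\delta'\to0$, we get $\liminf_k\Pb(|\theta_k|\le R)=0$, so that $\Pb(\sup_k|\theta_k|\le R)=0$. If $\inf\eta_k>0$, then $p_k\to0$, and $\Pb(|\theta_k|\le R)\to0$ in the same way. This holds for every initial state, so dominated convergence excludes a stationary distribution.
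\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:softmax}]
Let $\mathsf e_1,\dots,\mathsf e_q$ be the standard basis of $\R^q$. The gradient
\[
 g=\frac1B\sum_{i\le B}\bigl(\operatorname{softmax}(\theta x_i)-\mathsf e_{y_i}\bigr)x_i^T
\]
lies in the space $E$ of matrices whose columns sum to zero, and Assumption~\ref{a:flat} holds with this single subspace. Fix labels with $y_i=i$ for $i\le q-1$. The vectors $q^{-1}\one-\mathsf e_i$, $i\le q-1$, span $\one^\perp$. So the derivative of $(x_1,\dots,x_B)\mapsto g$ at the origin is onto $E$, for every $\theta$. By the inverse function theorem with parameter $\theta$, the gradient $g=0$ is admissible.

Two coordinates are equivalent only if $g_l=g_{l'}$ on all of $E$, or $g_l=-g_{l'}$ on all of $E$. This does not happen for $q\ge3$. Thus $F=\R^{q\times p}\ne E$.
\end{proof}

\subsection{Stability for least squares}\label{s:stability}

From now on the parameters are constant, and we use $e=\Pi_E(\theta-\theta_*)$ as the first component of the reduced state. Let $\Pc$ be the transition operator of the reduced chain. In both noise models
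\[
 g_k=H_ke_k+\xi_k,
\]
where the pairs $(H_k,\xi_k)$ are iid, $\|H_k\|\le\bar H$ for some constant $\bar H$, $\E H_k=H$ and $\E|\xi_k|<\infty$. Put $|e|_H=(e\cdot He)^{1/2}=\sqrt{2f(\theta)}$ and
\[
 \mathsf y=\bigl(\max\nolimits_l\sqrt{v_l}-\bar H|e|\bigr)^+ .
\]
Minkowski's inequality and the boundedness of the steps give
\begin{equation}\label{eq:y}
 \mathsf y_{k+1}\le\sqrt{\beta_2}\,\mathsf y_k+|\xi_k|+C .
\end{equation}

\begin{lemma}\label{l:drift}
There is $\beta_*<1$, depending only on the law of $H_0$ and equal to $0$ if $H_0$ is deterministic, with the following property. If $\beta_2\ge\beta_*$, there are $\gamma,\delta>0$, $\rho<1$ and $L$ such that the function $\Psi=\exp(\gamma|e|_H)(1+\delta\mathsf y)$ satisfies
\[
 \Pc\Psi\le C\Psi,\qquad\Pc^L\Psi\le\rho\Psi+C .
\]
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:y} and the boundedness of the steps. For the second, assume first that $\mathsf y_0\le|e_0|$.

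Fix a coordinate, and omit it from the notation. Let $G_j$ be that coordinate of $H_je_0$. The $G_j$ are iid. Put $\mu=\E G_0$ and $s^2=\E G_0^2$, and assume $s>0$. As $e_0$ varies, $G_0$ ranges over a finite-dimensional space of bounded random variables, on which the $L^2$ and $L^4$ norms are equivalent. Hence $\var(G_0^2)\le\kappa^2s^4$, where $\kappa$ depends only on the law of $H_0$. We take $\kappa=0$ if $H_0$ is deterministic.

Let $\bar m_k,\bar v_k$ solve the first two equations of \eqref{eq:adam} with gradients $G_j$, starting from $\mu$ and $s^2$. Then $\E\bar m_k=\mu$ and $\E\bar m_k^2\le s^2$. The variable $t=|s-\sqrt{\bar v_k}|$ satisfies
\[
 \E t^2\le s^{-2}\var(\bar v_k)\le(1-\beta_2)\kappa^2s^2 .
\]
Let $\Delta=|m_k-\bar m_k|+|\sqrt{v_k}-\sqrt{\bar v_k}|+\epsilon$. Since $|g_j-G_j|\le Cj+|\xi_j|$, Minkowski's inequality gives
\[
 \E\Delta\le C\beta_2^{k/2}|e_0|+C(1+k^2).
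\]
The update $u_k=m_kP(v_k)$ satisfies $|u_k|\le C_0$ and $|u_k\sqrt{\bar v_k}-\bar m_k|\le C_0\Delta$. If $t\le s/2$, then $\sqrt{\bar v_k}\ge s/2\ge t$, and so $|u_k|t\le2|\bar m_k|t/s+C_0\Delta$. If $t>s/2$, then $|u_k|t\le2C_0t^2/s$. In both cases
\[
 |su_k-\bar m_k|\le2|\bar m_k|t/s+2C_0t^2/s+2C_0\Delta .
\]
Take expectations, and use $|\mu|\le s$ and $C_0=(1-\beta_2)^{-1/2}$. This yields
\[
 \E[\mu u_k]\ge\mu^2/s-2(\kappa+\kappa^2)\sqrt{1-\beta_2}\,|\mu|-2C_0\E\Delta .
\]

Now sum over the coordinates. Those with $s=0$ have $\mu=0$ and contribute nothing. We have $s\le\bar H|e_0|$, and $H$ is positive definite on $E$. So the terms $\mu^2/s$ add up to at least $c|e_0|$, and the terms $|\mu|$ to at most $\sqrt d\,\bar H|e_0|$. Choose $\beta_*$ so that $2(\kappa+\kappa^2)\sqrt{1-\beta_*}\sqrt d\,\bar H\le c/2$. Then, in vector notation,
\[
 \E[He_0\cdot u_k]\ge\bigl(c/2-C\beta_2^{k/2}\bigr)|e_0|-C(1+k^2).
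\]
Let $\mathsf d=|e_L|_H-|e_0|_H$. By concavity of the square root,
\[
 \mathsf d\le\frac{He_0\cdot(\theta_L-\theta_0)+CL^2}{|e_0|_H},\qquad\text{so}\qquad
 \E\,\mathsf d\le-cL+C+\frac{CL^3}{|e_0|}.
\]
Choose $L$, and then $R$, so that $\beta_2^{L/2}\le1/4$ and $\E\,\mathsf d\le-1$ whenever $|e_0|\ge\max(R,\mathsf y_0)$.

The variable $\mathsf d$ is bounded, uniformly over all initial states. For small $\gamma\in(0,1)$ we thus have $\exp(\gamma\mathsf d)\le2$ always, and $\E\exp(\gamma\mathsf d)\le1-\gamma/2$ when $|e_0|\ge\max(R,\mathsf y_0)$. By \eqref{eq:y}, for $\delta$ small enough,
\[
 \exp(-\gamma|e_0|_H)\,\Pc^L\Psi\le\E\exp(\gamma\mathsf d)+\delta\mathsf y_0/2+\gamma/4 .
\]
The right-hand side is at most $(1-\gamma/4)(1+\delta\mathsf y_0)$ if $|e_0|\ge\max(R,\mathsf y_0)$, and also if $\delta\mathsf y_0\ge9$. On the remaining states $\Psi$ is bounded.
\end{proof}

The lemma gives $\sup_k\E\Psi(\bar x_k)<\infty$. This proves Theorem~\ref{t:label}(1) and Theorem~\ref{t:weights}(3).

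\subsection{Least squares with label noise}

We use Harris' theorem in the following form \cite{HM}. Suppose that a Markov operator $\mathcal Q$ and a function $\Psi\ge1$ satisfy $\mathcal Q\Psi\le\rho\Psi+C$ with $\rho<1$. Suppose also that the transition laws from $\{\Psi\le R\}$ dominate a common non-zero measure, for some $R>2C/(1-\rho)$. Then there is a unique invariant probability $\pi$, and there are $C'$ and $\rho'<1$ such that $|\mathcal Q^k\phi-\pi(\phi)|\le C'\rho'^k\Psi$ whenever $|\phi|\le\Psi$.

\begin{proof}[Proof of Theorem~\ref{t:label}(2) and (3)]
\emph{Step 1: the reduced chain is geometrically ergodic.}
By Lemma~\ref{l:smooth}(1), the reduced state $0$ has an open neighbourhood $\mathcal U$ such that the transition laws from $\mathcal U$, over some fixed number of steps, dominate a common non-zero measure. Zero controls shrink $m$ and $v$, and move $e$ by at most $C|m|$ in total. So there is a smaller open neighbourhood $\mathcal U'$ of $0$ from which zero controls never leave $\mathcal U$.

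Every state can be steered into $\mathcal U'$. Fix a large integer $j$, and apply zero controls until $|m|$ and $|\sqrt v|$ are at most $1/j$. The current value of $e$ is bounded uniformly in $j$. Write it as $\sum_Se_S$, with $e_S\in E_S$ depending linearly on $e$. For each $S$ apply the control $\epsilon e_S/(\eta j)$ for $j$ steps, and then apply zero controls. From the start of these controls onwards,
\[
 \sqrt{v_k}=O(1/j),\qquad\sum_k|m_k|=O(1),\qquad\sum_km_k=\epsilon e/\eta+O(1/j).
\]
Hence $\theta$ moves by $-e+O(1/j)$ in total, and the state enters $\mathcal U'$ if $j$ is large.

The same controls work for nearby states, and all controls are admissible. So for every compact $K$ and all large $k$, the function $\Pc^k\one_{\mathcal U}$ is positive on $K$. It is lower semicontinuous, hence bounded below on $K$ by a positive constant. The sublevel sets of $\Psi$ are compact. By Lemma~\ref{l:drift}, Harris' theorem applies to a large power of $\Pc^L$. Since $\Pc\Psi\le C\Psi$, the operator $\Pc$ has a unique invariant probability $\pi$, and for some $\rho<1$,
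\begin{equation}\label{eq:geom}
 |\Pc^k\phi-\pi(\phi)|\le C\rho^k\Psi\qquad\text{whenever }|\phi|\le\Psi .
\end{equation}
In particular the chain and its skeletons are positive Harris recurrent. They satisfy the law of large numbers from every initial state \cite[Theorem 17.1.7]{MT}.

\emph{Step 2: the central limit theorem.}
Let $\phi(\bar x)=\E[z_1-z_0\mid\bar x_0=\bar x]$, which is bounded, and let $b=\pi(\phi)$. By \eqref{eq:geom}, $|\Pc^k\phi-b|\le C\min(1,\rho^k\Psi)$. Thus $\hat\phi=\sum_{k\ge0}(\Pc^k\phi-b)$ satisfies $|\hat\phi|\le C\Psi^{1/4}$, and
\[
 z_k-kb+\hat\phi(\bar x_k)
\]
is a martingale whose increments have uniformly bounded fourth moments. Their conditional covariance is a function of $\bar x_k$ bounded by $C\Psi$. Let $\Gamma$ be its mean under $\pi$. The martingale central limit theorem gives the convergence in law, and \eqref{eq:geom} gives the convergence of the second moments. Both statements pass from $z_k$ to $\theta_k$, since $\theta_k-z_k$ is bounded in $L^2$.

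If the noise is symmetric, the map $(e,m,v,z)\mapsto(-e,-m,v,-z)$ preserves the transition law. By uniqueness $\pi$ is symmetric, and $b=0$.

\emph{Step 3: non-degeneracy.}
Take a compact $K$ with $\pi(K)>0$. It is smoothing. By \eqref{eq:split}, every unit vector $c\in N_0$ satisfies
\[
 \var(c\cdot z_k)\ge\frac{\eta^2r^2}{12}\,\E\sum_{j\le k-L}\iota_j .
\]
The last expectation is asymptotic to $\delta\pi(K)k/L$. Hence $c\cdot\Gamma c>0$.

\emph{Step 4: loss of memory.}
By \eqref{eq:geom}, two copies of the chain can be coupled so that their reduced states agree at a large fixed time with probability close to $1$. Their states then differ by a vector of $N_0$. By dominated convergence, it suffices to compare the law of $\theta_k$ with its translate by a fixed $w\in N_0$.

The total variation distance between a unimodal density on $\R$ and its translate by $a$ is at most $|a|$ times the maximum of the density. By \eqref{eq:split}, the distance we need is at most
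\[
 \E\min\Bigl(1,\ C|w|\bigl(\textstyle\sum_{j\le k-L}\iota_j\bigr)^{-1/2}\Bigr).
\]
This tends to $0$, since $\sum_j\iota_j=\infty$ almost surely.
\end{proof}

\subsection{Least squares with random weights}

\begin{proof}[Proof of Theorem~\ref{t:weights}(1) and (2)]
Let $O=\{\theta:r_i(\theta)\ne0\text{ for all }i\}$. From a given state, the next iterate is $\theta-\eta\varphi(g)$, where
\[
 \varphi(g)_l=\varphi_l(g_l),\qquad
 \varphi_l(t)=\frac{\beta_1m_l+(1-\beta_1)t}{\sqrt{\beta_2v_l+(1-\beta_2)t^2}+\epsilon}.
\]

\emph{Step 1: compact sets of reduced states with $e\ne0$ are smoothing.}
Let $E'$ be the span of a non-empty set of data points. We claim that, from any state, the next iterate lies in $O$ for almost all $g\in E'$. Almost every $g\in E'$ has no zero coordinate. By polar coordinates, it suffices to show that for such $g$ and each $i$, the analytic function $t\mapsto x_i\cdot\varphi(tg)$ is not constant on $(0,\infty)$.

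If $v>0$, this function is analytic on $\R$. Its limits at $\pm\infty$ are opposite non-zero multiples of $x_i\cdot\sgn g$, which is not zero because the data are generic. If some $v_l$ vanish, then so do the corresponding $m_l$, and the corresponding terms are rational functions of $t>0$. Among these terms, those with the largest $|g_l|$ share a pole at some $t_0<0$. The total residue is a non-zero multiple of the sum of $x_{il}\sgn g_l$ over those coordinates, which is not zero. All other terms continue analytically to a neighbourhood of $[t_0,\infty)$. The claim follows in both cases.

Admissible gradients exist at every $\theta\in O$, for every batch. So Lemma~\ref{l:smooth} applies, and moreover $\theta_k\in O$ for all $k$, almost surely.

Now let $\bar x$ have $e\ne0$. With positive probability the batch contains an index with non-zero residual. Given such a batch, $g$ has a density on the span of the corresponding $x_i$. By the claim, with positive probability the next reduced state lies in some open set whose closure is a compact subset of $\{\theta\in O\}$. This probability is lower semicontinuous in $\bar x$. Hence $\bar x$ has a smoothing neighbourhood, and a finite cover completes the step.

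\emph{Step 2: proof of (1).}
Here $\xi_k=0$, so \eqref{eq:y} gives $\mathsf y_k\le C_1$ for a deterministic $C_1$. The sets $K_j=\{1/j\le|e|\le j,\ \mathsf y\le C_1\}$ are compact, hence smoothing. By Lemma~\ref{l:spread},
\[
 \Pb(|\theta_k|\le R,\ K_j\text{ is visited infinitely often})\to0\qquad\text{as }k\to\infty .
\]
If every $K_j$ is visited only finitely often, then $e_k\to0$ or $|e_k|\to\infty$, because the steps are bounded. Letting $j\to\infty$ proves (1).

\emph{Step 3: proof of (2).}
Put $\Lambda=\eta/\epsilon$, and assume $\Lambda\ge1$. In this step the constants $C$ do not depend on $\eta$, $\epsilon$ or $\beta_2$. Call a state \emph{small} if every gradient with $|g|\le\bar H|e|$ leads to new values with $\sqrt{v'}\le\epsilon$ and $|m'|\le(1-\beta_1)\epsilon/4$. On the event $\{e_k\to0\}$, all states are eventually small.

At a small state, for almost all $|t|\le\bar H|e|$,
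\[
 \varphi_l'(t)\ge\frac{1-\beta_1}{2\epsilon}-\frac{(1-\beta_1)\epsilon/4}{\epsilon^2}=\frac{1-\beta_1}{4\epsilon}.
\]
So two possible gradients $g,\tilde g\in E$ lead to values of $e$ at distance at least $(1-\beta_1)\Lambda|g-\tilde g|/4$, as one sees by taking the scalar product with $g-\tilde g$. Let $G_k=\max_{i\in S_k}|r_i(\theta_k)|>0$. Vary only the weight of a maximising index. Since its density is bounded, at a small state we obtain
\[
 \Pb\bigl(|e_{k+1}|\le t\Lambda G_k\mid\text{the past and }S_k\bigr)\le Ct\qquad(t>0).
\]
Define $\chi_k=\min(1,|e_{k+1}|/(\Lambda G_k))$ if the state at time $k$ is small, and $\chi_k=1$ otherwise. The conditional second moments of $\log\chi_k$ are at most $C$. The strong law for martingales gives
\begin{equation}\label{eq:chi}
 \liminf_k\frac1k\sum_{j<k}\log\chi_j\ge-C\qquad\text{almost surely}.
\end{equation}

Let $\varrho_k=|e_k|+\beta_1\Lambda|m_k|>0$, and suppose that the states at times $k-1$ and $k$ are small. For $j\in\{k-1,k\}$ the preconditioner $P(v_{j+1})$ lies between $1/(2\epsilon)$ and $1/\epsilon$, so
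\begin{equation}\label{eq:em}
 \tfrac12\Lambda|m_{j+1}|\le|e_{j+1}-e_j|\le\Lambda|m_{j+1}| .
\end{equation}
Also $\beta_1|m_k|\le|m_{k+1}|+|g_k|$ and $|g_k|\le CG_k$. Finally, $\Lambda|m_{k+1}|$ is at most $\varrho_{k+1}/\beta_1$ if $\beta_1>0$, and equals $\Lambda|g_k|$ if $\beta_1=0$. Together these give
\begin{equation}\label{eq:noloss}
 \varrho_k\le C(\varrho_{k+1}+\Lambda G_k)\le C\varrho_{k+1}/\chi_k .
\end{equation}

Let $I_j$ be the event that $S_j$ contains the first index maximising $|r_i(\theta_j)|$ over all $i\le n$. These events are independent and have probability $B/n$. For $j\in\{k-1,k\}$, on $I_j$ we have $|e_j|\le CG_j\le C|e_{j+1}|/(\Lambda\chi_j)$. Hence on $I_{k-1}\cap I_k$, by \eqref{eq:em},
\begin{equation}\label{eq:gain}
 \varrho_k\le3|e_k|+2|e_{k-1}|\le\frac{C\varrho_{k+1}}{\Lambda\chi_k\chi_{k-1}} .
\end{equation}
Combining \eqref{eq:noloss} and \eqref{eq:gain},
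\[
 \log\frac{\varrho_{k+1}}{\varrho_k}\ge\one_{I_{k-1}\cap I_k}\log\Lambda+\log\chi_k+\log\chi_{k-1}-C .
\]
By \eqref{eq:chi}, almost surely on $\{e_k\to0\}$,
\[
 \liminf_k\frac{\log\varrho_k}k\ge\frac{B^2}{n^2}\log\Lambda-C .
\]
For large $\Lambda$ the right-hand side is positive, whereas $\varrho_k\to0$ on this event. So the event has probability zero, and (1) completes the proof.
\end{proof}

\subsection{The effective equation}

The difficulty is that we must follow the chain for $\eta^{-3}$ steps, so that even a drift of order $\eta^3$ per step would matter. The symmetry of the noise lets us remove the drift with polynomial correctors, up to a smaller error.

\begin{proof}[Proof of Theorem~\ref{t:effective}]
\emph{Step 1: expansion.}
Put $h=\sqrt\eta$ and $X=(Y,U,Z)=h^{-1}(e,m,v-u_*)$, omitting $U$ for RMSprop. Then $X_0=0$. Denote the values after one step by a prime. With $g=\xi+hH_kY$,
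\[
\begin{aligned}
 Z'&=Z+h\lambda_2(g^{\odot2}-u_*)-h^2\lambda_2Z,\\
 U'&=U+h\lambda_1g-h^2\lambda_1U,\\
 \theta'-\theta&=
 \begin{cases}
 -h^3\,U'\odot P(u_*+hZ')&\text{(Adam)},\\
 -h^2\,g\odot P(u_*+hZ')&\text{(RMSprop)},
 \end{cases}
\end{aligned}
\]
and $Y'=Y+h^{-1}\Pi_E(\theta'-\theta)$.

If $|X|\le h^{-1/2}$ and $h$ is small, then $u_*+hZ'\ge\beta_2v\ge u_*/2$. All derivatives of $P$ are bounded on that range. So these quantities have Taylor expansions in $h$ to any order, with coefficients polynomial in $(X,H_k,\xi)$. We write $O(h^j)$ for a remainder bounded by $Ch^j(1+|X|)^C(1+|\xi|)^C$. In particular $X'-X=h\,a(\xi)+O(h^2)$, where $a(\xi)$ is centred and does not depend on $X$.

Call a function of $X$ \emph{odd} if it changes sign when $(Y,U)$ does. Changing the signs of $(Y,U,\xi)$ changes those of $(Y',U',\theta'-\theta)$ and preserves $Z'$. Also $(H_k,-\xi)$ has the law of $(H_k,\xi)$. Hence, for every polynomial $\phi$,
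\begin{equation}\label{eq:gen}
 \E[\phi(X')-\phi(X)\mid X]=h^2(\Lc+h\Lc_1+h^2\Lc_2)\phi(X)+O(h^5),
\end{equation}
where $\Lc,\Lc_1,\Lc_2$ map polynomials to polynomials and preserve oddness. By symmetry, $\xi$ and $\xi^{\odot2}$ are uncorrelated, and $\E[\xi\odot H_kY]=0$ for fixed $Y$. It follows that $\Lc$ generates the Ornstein--Uhlenbeck process
\begin{equation}\label{eq:OU}
\begin{gathered}
 dZ=-\lambda_2Z\,dt+\lambda_2M^{1/2}d\widetilde W,\\
 \begin{cases}
 dY=-\Pi_EP_*U\,dt,\quad dU=\lambda_1(HY-U)\,dt+\lambda_1\Sigma^{1/2}dW&\text{(Adam)},\\
 dY=-\Pi_EP_*(HY\,dt+\Sigma^{1/2}dW)&\text{(RMSprop)},
 \end{cases}
\end{gathered}
\end{equation}
with $W$ and $\widetilde W$ independent.

On $E$ the operator $\Pi_EP_*H$ is a product of two positive definite operators. So it is diagonalisable with positive eigenvalues, and the drift matrix $\mathsf A$ of \eqref{eq:OU} has its spectrum in the open left half-plane. Let $\nu$ be the invariant Gaussian law. On polynomials, $\Lc$ is block triangular with respect to the degree. The eigenvalues of the block of degree $j$ are sums of $j$ eigenvalues of $\mathsf A$, and are non-zero for $j\ge1$. Therefore $\Lc$ is invertible on odd polynomials, and every polynomial with zero $\nu$-mean is the image of a polynomial under $\Lc$.

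\emph{Step 2: localisation.}
Fix $T>0$. Let $T_h$ be the first time at which $|X_k|>h^{-\delta}$, where $\delta>0$ is small. Let $\mathsf V=1+X\cdot QX$, where $Q$ is positive definite and $\mathsf A^TQ+Q\mathsf A=-I$. For every integer $p\ge1$ one has $\Lc\mathsf V^p\le-c_p\mathsf V^p+C_p$.

For small $\delta$ and $|X|\le h^{-\delta}$, we have $|X'-X|\le C(1+|\xi|)^C$. On the segment from $X$ to $X'$, the derivatives of $\mathsf V^p$ are thus bounded by $C_p\mathsf V(X)^p(1+|\xi|)^{C_p}$. Taylor's formula gives
\[
 \E[\mathsf V(X')^p-\mathsf V(X)^p\mid X]\le h^2\Lc\mathsf V^p+C_ph^3(1+|X|)^C\mathsf V^p ,
\]
with an exponent $C$ that does not depend on $p$. If $C\delta<1$, the right-hand side is at most $C_ph^2$ for small $h$. Optional stopping yields
\[
 \Pb(T_h\le Th^{-6})\le C_p(1+Th^{-4})h^{2p\delta},
\]
which tends to $0$ for $p>2/\delta$. We may therefore stop all processes at $T_h$. We take $\delta$ so small that, before $T_h$, each of the finitely many polynomial factors in $X$ used below is at most $Ch^{-1/2}$.

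\emph{Step 3: removing the drift.}
Let $c\perp P_*E$, and put $w=P'_*c$. Since $g,U'\in E$, the constant term of $P(u_*+hZ')$ does not contribute to $c\cdot(\theta'-\theta)$. Hence
\[
 \E[c\cdot(\theta'-\theta)\mid X]=h^4(f_0+hf_1+h^2f_2)(X)+O(h^7),
\]
where the $f_j$ are odd polynomials. The first is $f_0=-w\cdot(Z\odot U)$ for Adam, and $f_0=-w\cdot(Z\odot HY)$ for RMSprop. Define odd polynomials $\phi_0,\phi_1,\phi_2$ by
\[
 \Lc\phi_0=-f_0,\qquad\Lc\phi_1=-f_1-\Lc_1\phi_0,\qquad\Lc\phi_2=-f_2-\Lc_1\phi_1-\Lc_2\phi_0,
\]
and set
\[
 \mathsf M_k=c\cdot\theta_k+h^2(\phi_0+h\phi_1+h^2\phi_2)(X_k).
\]
By \eqref{eq:gen}, the increments of $\mathsf M$ have conditional mean $O(h^7)$. Their sum over $Th^{-6}$ steps tends to $0$, and so does $\mathsf M_k-c\cdot\theta_k$, uniformly for $k<T_h$.

\emph{Step 4: the martingale limit.}
The increments of $\mathsf M$ equal $h^3\mathsf G(X,\xi)+O(h^4)$, where
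\[
 \mathsf G=
 \begin{cases}
 \nabla\phi_0(X)\cdot a(\xi)&\text{(Adam)},\\
 \nabla\phi_0(X)\cdot a(\xi)-w\cdot(Z\odot\xi)&\text{(RMSprop)}.
 \end{cases}
\]
Their conditional fourth moments are $O(h^{12})$. Their conditional variances are $h^6\mathsf q(X)+O(h^7)$, where $\mathsf q=\E[\mathsf G^2\mid X]$ is a polynomial. Choose a polynomial $\psi$ with $\Lc\psi=\mathsf q-\nu(\mathsf q)$. By \eqref{eq:gen}, for $k<T_h$ with $k\le Th^{-6}$,
\[
 h^6\sum_{j<k}\bigl(\mathsf q(X_j)-\nu(\mathsf q)\bigr)=h^4\bigl(\psi(X_k)-\psi(X_0)-\mathsf N_k\bigr)+o(1).
\]
Here $\mathsf N$ is the martingale part of $\psi(X)$. Its increments are $O(h)$, so its variance, after stopping, is at most $Ch^{-9/2}$. By Doob's inequality the right-hand side tends to $0$ in probability, uniformly in $k$.

So the predictable quadratic variation at step $th^{-6}$ converges in probability to $t\nu(\mathsf q)$, and the sum of the fourth moments of the increments tends to $0$. Under these conditions a martingale converges to a Brownian motion \cite[Theorem 7.1.4]{EK}. The construction is linear in $c$, so polarisation gives the covariations for different $c$.

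The admissible vectors $c$ form the range of $\Pi^T$. The remaining component $(I-\Pi)(\theta_k-\theta_0)$ is a linear function of $e_k=hY_k$, and tends to $0$. It only remains to prove that
\begin{equation}\label{eq:goal}
 \nu(\mathsf q)=\frac{\lambda_2^2}2\,w\cdot\Bigl[M\odot\bigl((\omega I+HP_*)^{-1}\Sigma\bigr)\Bigr]w .
\end{equation}

\emph{Step 5: the covariance.}
In the stationary solution of \eqref{eq:OU}, the process $Z$ is independent of $(Y,U)$, and $\E[Z_tZ_0^T]=\frac12\lambda_2\exp(-\lambda_2t)M$. Since $\Sigma$ is a multiple of $H$, substitution in the stationary covariance equations shows that $\cov(HY)=\frac12HP_*\Sigma$ for both algorithms. For Adam it also gives $\cov(U)=\frac12\lambda_1\Sigma$ and $\cov(HY,U)=0$.

For Adam, $\nu(\Lc\phi_0^2)=0$ gives
\[
 \nu(\mathsf q)=2\nu(\phi_0f_0)=2\int_0^\infty\E[f_0(X_t)f_0(X_0)]\,dt=\lambda_2\,w\cdot(M\odot\hat{\mathsf C})w ,
\]
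where $\hat{\mathsf C}$ is the Laplace transform at $\lambda_2$ of $\mathsf C(t)=\E[U_tU_0^T]$. By \eqref{eq:OU},
\[
 \mathsf C''+\lambda_1\mathsf C'+\lambda_1HP_*\mathsf C=0,\qquad
 \mathsf C(0)=\tfrac12\lambda_1\Sigma,\qquad\mathsf C'(0)=-\lambda_1\mathsf C(0).
\]
Thus $(\lambda_2^2+\lambda_1\lambda_2+\lambda_1HP_*)\hat{\mathsf C}=\frac12\lambda_1\lambda_2\Sigma$, which is \eqref{eq:goal}.

For RMSprop, let $\mathsf K=(\lambda_2I+HP_*)^{-1}$. Then $\phi_0=-w\cdot(Z\odot\mathsf KHY)$, and since $I-\mathsf KHP_*=\lambda_2\mathsf K$,
\[
 \mathsf G=-\lambda_2\,w\cdot\bigl(Z\odot\mathsf K\xi+(\xi^{\odot2}-u_*)\odot\mathsf KHY\bigr).
\]
The two terms are uncorrelated. Hence
\[
 \nu(\mathsf q)=\frac{\lambda_2^2}2\,w\cdot\Bigl[M\odot\bigl(\mathsf K(\lambda_2\Sigma+HP_*\Sigma)\mathsf K^T\bigr)\Bigr]w .
\]
The inner matrix equals $\Sigma\mathsf K^T=\mathsf K\Sigma$, which is \eqref{eq:goal} again.

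\emph{Step 6: the range of $D$.}
The matrix
\[
 (\omega I+HP_*)^{-1}H=H^{1/2}\bigl(\omega I+H^{1/2}P_*H^{1/2}\bigr)^{-1}H^{1/2}
\]
is positive semidefinite with range $E$. The support of $\xi$ is $\bigcup_SE_S$, which contains $0$, so $M$ has range $V$. The range of an entrywise product of positive semidefinite matrices is spanned by the entrywise products of vectors in their ranges, as one sees by writing both as sums of rank-one matrices. Therefore the bracket in \eqref{eq:D} is positive definite if the vectors $x_i^{\odot2}\odot x_j$ span $\R^d$. Since $P'_*$ is invertible, $D$ then has range $N$.

Finally, the $n^2$ monomials $t_i^2t_j$ on $\R^n$ are linearly independent. Their evaluation matrix at $d\le n^2$ points of $\R^n$ therefore has rank $d$ for some choice of the points, and hence for almost every choice.
\end{proof}

\end{document}
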